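# THRESHOLDING ESTIMATION OF THE WIENER DENSITY OF A DIFFUSION: THE BEST RATE OVER ALL ORTHONORMAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We ask how well thresholding can estimate the Wiener density of a diffusion from $n$ independent paths when the basis may be chosen freely. For a periodic drift of Hölder regularity $s>1$, the minimax rate is $n^{-2s/(2s+1)}$. We prove that the best rate for thresholding is $n^{-2s/(2s+1)}\exp(\Theta(\sqrt{\ln n}))$. One explicit basis attains it for all $s$ at once. The lower bound holds in every orthonormal basis, and covers block and data-driven selection rules. We also find the exact range of Besov and weak Besov spaces that can contain these densities.

**Key-Words:**

- *functional data; Wiener density; diffusion processes; thresholding; weak Besov spaces; best basis.*

**AMS Subject Classification:**

- 62G07, 62M05, 41A46.

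## 1. INTRODUCTION

When the observations are curves, a density has to be taken with respect to a reference law on a function space. The basic example is the density of a diffusion with respect to the Wiener measure. It motivated the kernel estimator of [6] and the Fourier–Hermite series estimator of [7], whose rates are logarithmic (see the discussion in [9]). Polynomial rates were obtained in [9] for a different model, in which very smooth random curves are observed in additive Brownian noise.

Wavelet methods were brought to this setting by [19], using the bases of [14]. Chesneau, Kachour and Maillot [3] made them adaptive through the hard thresholding rule of [12]. They obtained the rate $(\ln n/n)^\theta$ on the decomposition space $\mathcal B_\infty^{\theta/2}(H)\cap\mathcal W^{2(1-\theta)}(H)$, which gives the familiar near-minimax rate when $\theta=2s/(2s+1)$. These spaces are defined through the coefficients in an unspecified basis, and [9] points out that such assumptions are hard to justify. This suggests a question. *Is there a basis whose decomposition space of index $2s/(2s+1)$ contains the diffusions with an $s$-smooth drift? If not, how much does thresholding lose in the best basis?*

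We show that no such basis exists, and that the loss is $\exp(\Theta(\sqrt{\ln n}))$. It exceeds every power of $\ln n$ and is smaller than every power of $n$. In contrast, for Hölder densities of a real variable, block thresholding loses only a constant [15]. We also show that the Fourier–Hermite bases stop at $\theta=3/4$, even for a single analytic drift. The basis that we construct reaches every $\theta<2s/(2s+1)$.

The closest results come from approximation theory. Improving on [4], Li and Zhang [16] proved that a holomorphic map turns Kolmogorov widths $O(N^{-s})$ into widths $O(N^{-s'})$ for every $s'<s$, and that $s'=s$ fails for some maps. Applied to the map from drift to density, this yields a non-adaptive projection estimator with an extra factor $n^\varepsilon$. It gives no lower bound for that map, and widths alone do not limit nonlinear procedures.

Our upper bound uses Taylor expansions and Cauchy estimates, as in [4], and a count of factorizations of integers that goes back to [17]. Our lower bound starts from Donoho's idea [11] of testing all bases against a random hypercube. Here a first-order hypercube gives only the minimax rate. We therefore work with interactions of order about $\sqrt{\ln n}$ between different scales, which we control by the Ray–Knight theorem.

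Section 2 introduces the spaces and the basis. Section 3 presents the estimator and its risk, and Section 4 the lower bounds. All proofs are in Section 5.

## 2. DECOMPOSITION SPACES AND A BASIS ON THE WIENER SPACE

### 2.1. Decomposition spaces

Let $S=\{x\in C[0,1];\ x(0)=0\}$, let $\nu$ be the Wiener measure, and let $H=\mathbb L_2(S,\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $W$ for a standard Brownian motion, and view the elements of $H$ as functions of $(W_t)_{t\le1}$.

Given an orthonormal basis $(\psi_i)_{i\ge1}$ of $H$, put $\beta_i=\langle f,\psi_i\rangle$ and

$$\mathcal B^{s}_\infty(H)=\Big\{f;\ \sup_{N\ge1}N^{2s}\sum_{i>N}\beta_i^2<\infty\Big\},\qquad
\mathcal W^r(H)=\Big\{f;\ \sup_{\lambda>0}\lambda^r\,\#\{i;\ |\beta_i|\ge\lambda\}<\infty\Big\}.$$

These are the spaces of [3], with levels of dyadic size. The second does not depend on how the basis is ordered or grouped into levels.

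### 2.2. The occupation basis

For $j\ge1$, set

$$\xi_{4j-2}(x)=\cos(2\pi jx(1)),\qquad \xi_{4j-1}(x)=\sin(2\pi jx(1)),$$

$$\xi_{4j}(x)=\int_0^1\cos(2\pi jx(t))\,dt,\qquad \xi_{4j+1}(x)=\int_0^1\sin(2\pi jx(t))\,dt.$$

The *weight* of a monomial $\xi_{i_1}\cdots\xi_{i_q}$, where $q\ge0$ and $2\le i_1\le\dots\le i_q$, is the integer $i_1\cdots i_q$. List the monomials by nondecreasing weight. To ensure completeness, alternate them with the elements of any fixed orthonormal basis of $H$. Then apply the Gram–Schmidt process, skipping dependent elements. We call the resulting orthonormal basis $\mathcal B_*$. It does not depend on $n$ or on any smoothness parameter.

The interpolation conditions of [14] involve only countably many points, which form a $\nu$-null set. Redefining $\psi_i(\zeta_l)=\mathbb I_{\{i=l\}}$ at distinct points $\zeta_l$ therefore makes $\mathcal B_*$ a wavelet basis in that formal sense. We do not claim the uniform bound [3, (2.3)] for $\mathcal B_*$. A truncation in the estimator makes it unnecessary.

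## 3. DENSITY ESTIMATION FOR DIFFUSION PATHS

### 3.1. Problem statement

For $s>1$, let $\mathcal C^s$ be the Hölder–Zygmund space of continuous real 1-periodic functions $b$ such that $\int_0^1b=0$ and

$$\|b\|_s=\|b\|_\infty+\sup_{h>0}h^{-s}\big\|\Delta_h^{\lfloor s\rfloor+1}b\big\|_\infty<\infty,$$

where $\Delta_hb=b(\cdot+h)-b$. It is a Banach space embedded in $C^1$.

We observe $n$ independent copies $X_1,\dots,X_n$ of the solution of

$$dX(t)=b(X(t))\,dt+dW_t,\qquad X(0)=0,\qquad t\in[0,1],$$

where $b\in\mathcal C^s$ is unknown. This is a Brownian particle in a periodic potential. By the formulas of Girsanov and Itô, its density with respect to $\nu$ is

$$f_b=\exp\Big(\int_0^1b(W_t)\,dW_t-\frac12\int_0^1b^2(W_t)\,dt\Big)
=\exp\Big(\int_0^{W_1}b-\frac12\int_0^1(b'+b^2)(W_t)\,dt\Big).\tag{3.1}$$

Hence $b\mapsto f_b$ is continuous from $\mathcal C^s$ to the supremum norm. On each bounded subset of $\mathcal C^s$,

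$$0<c\le f_b\le C.\tag{3.2}$$

In particular, the boundedness assumption of [3] holds. Our benchmark is

$$\rho_n=n^{-2s/(2s+1)}.$$

**Proposition 3.1.** *For $s>1$ and $R>0$, the minimax risk $\inf_{\tilde f}\sup_{\|b\|_s\le R}E\|\tilde f-f_b\|^2$ is of order $\rho_n$.*

This follows directly from [21]. For the related estimation of $b$ itself, see [5].

### 3.2. Estimator

With $\mathcal B_*=(\psi_i)$ and $\lambda_n=\ln n/\sqrt n$, define

$$\hat f=\sum_{i=1}^n\hat\beta_i\,\mathbb I_{\{|\hat\beta_i|\ge\lambda_n\}}\psi_i,\qquad
\hat\beta_i=\frac1n\sum_{l=1}^n\psi_i(X_l)\,\mathbb I_{\{|\psi_i(X_l)|\le\sqrt{n/\ln n}\}}.\tag{3.3}$$

This is the rule of [3] with two changes. The summands are truncated, a device found in [10]. The threshold is also slightly higher, so that no bound on the density has to be known.

### 3.3. Results

**Theorem 3.1.** *Let $s>1$ and $R>0$. There is a constant $C$ such that the following statements hold in the basis $\mathcal B_*$, uniformly over $\|b\|_s\le R$.*

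**(i)** *For all $N\ge2$,*
$$\sum_{i>N}\langle f_b,\psi_i\rangle^2\le N^{-2s}e^{C\sqrt{\ln N}}.$$
*Consequently, $f_b\in\mathcal B_\infty^{\theta/2}(H)\cap\mathcal W^{2(1-\theta)}(H)$ for every $0<\theta<2s/(2s+1)$.*

**(ii)** *For all large $n$, the estimator (3.3) satisfies*
$$E\|\hat f-f_b\|^2\le\rho_n\,e^{C\sqrt{\ln n}}.$$

## 4. LOWER BOUNDS OVER ALL BASES

### 4.1. Problem statement

For a Borel function $t:S\to\mathbb R$, write $\bar t=n^{-1}\sum_{l=1}^nt(X_l)$. We say that an $H$-valued estimator $\tilde f$ is a *selection rule of order $K$* if there are an orthonormal basis $(\psi_i)$ and Borel functions $t_{i,j}$ such that

$$\langle\tilde f,\psi_i\rangle\in\{\bar t_{i,1},\dots,\bar t_{i,K}\}\qquad\text{for every }i.$$

The basis and the functions are deterministic, but they may depend on $n$ and on the class of drifts. The choice among the $K$ values may depend on the whole sample in any measurable way.

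Linear estimators, such as those of [7] and [19], have order 1. Every keep-or-kill rule has order 2. This covers the estimator of [3], the estimator (3.3), hard block or tree thresholding, and hard thresholding with data-driven thresholds. Soft thresholding with deterministic thresholds has order 3.

### 4.2. Results

**Theorem 4.1.** *Let $s>1$, $R>0$, $b_0\in\mathcal C^s$ and $K\ge1$. There are $c>0$ and $n_0$ such that the following statements hold for $n\ge n_0$.*

**(i)** *Every selection rule $\tilde f$ of order $K$ satisfies*
$$\sup_{\|b-b_0\|_s\le R}E\|\tilde f-f_b\|^2\ge\rho_n\,e^{c\sqrt{\ln n}}.$$

**(ii)** *Every orthonormal basis $(\psi_i)$ of $H$ satisfies*
$$\sup_{\|b-b_0\|_s\le R}\ \sum_i\min\big(\langle f_b,\psi_i\rangle^2,1/n\big)\ge\rho_n\,e^{c\sqrt{\ln n}}.$$

Together, Theorems 3.1 and 4.1 give, for each $K\ge2$,

$$\inf_{\tilde f\text{ of order }K}\ \sup_{\|b\|_s\le R}E\|\tilde f-f_b\|^2=n^{-2s/(2s+1)}\exp\big(\Theta(\sqrt{\ln n})\big).$$

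Since the lower bound holds in every ball, it also has consequences for individual drifts.

**Corollary 4.1.** *Let $s>1$. For every orthonormal basis, the set of $b$ such that $f_b\in\mathcal W^{2/(2s+1)}(H)$ is meagre in $\mathcal C^s$. For every sequence of selection rules of a fixed order, the set of $b$ at which the risk is $O(\rho_n(\ln n)^M)$ for some $M$ is also meagre.*

Thus, for $\theta\in(0,1)$, some basis satisfies $\{f_b;\ b\in\mathcal C^s\}\subset\mathcal B_\infty^{\theta/2}(H)\cap\mathcal W^{2(1-\theta)}(H)$ if and only if $\theta<2s/(2s+1)$.

We finally consider the bases used in [7] and [9]. A *Fourier–Hermite basis* consists of the normalized products of Hermite polynomials in the variables $\int_0^1e_j\,dW$, where $(e_j)$ is an orthonormal basis of $\mathbb L_2[0,1]$.

**Theorem 4.2.** *Let $s>3$ and $b\in\mathcal C^s\setminus\{0\}$. There is $c>0$ such that $\|f_b-g\|^2\ge cN^{-3}$ whenever $g$ is a linear combination of $N\ge1$ elements of a Fourier–Hermite basis. In particular, in such a basis, $f_b\notin\mathcal W^{2(1-\theta)}(H)$ for $3/4<\theta<1$.*

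## CONCLUSION AND PERSPECTIVES

The polynomial rates of [3] are attained for diffusion paths, in a basis built from the endpoint and the occupation measure of the path. No basis brings thresholding within a power of $\ln n$ of the minimax rate. The following questions remain open.

- Is there a sharp constant in front of $\sqrt{\ln n}$?
- What is the loss for multidimensional or time-dependent drifts, and for $s\le1$, where (3.2) can fail?
- Can Theorem 3.1 hold in a basis that also satisfies [3, (2.3)]?

## 5. PROOFS

The positive constants $c$ and $C$ may vary between occurrences. They depend only on the fixed parameters of the statement being proved. The classical tools that we use are stated in the Appendix.

**Proof of Proposition 3.1:** The Kullback divergence between $f_b$ and $f_{\tilde b}$ equals

$$\frac12E\Big(f_b\int_0^1(b-\tilde b)^2(W_t)\,dt\Big).$$

The expected occupation density of $W$ modulo 1, up to time 1, is bounded above and away from zero. By (3.2), the divergence is therefore of order $\int_0^1(b-\tilde b)^2$. By (3.2) again, it is also of order $\|f_b-f_{\tilde b}\|^2$. So the $\varepsilon$-entropy of our class in $H$ has the same order as that of a Hölder ball in $\mathbb L_2[0,1]$, namely $\varepsilon^{-1/s}$. For densities satisfying (3.2) with this entropy, the minimax risk is of order $\varepsilon_n^2$, where $n\varepsilon_n^2=\varepsilon_n^{-1/s}$ [21]. □

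We will use the following fact twice. The first expression in (3.1) defines $f_h$ for every bounded continuous complex function $h$. This stochastic exponential is the sum of the iterated Itô integrals of $h(W)$. The $q$-th integral is a $q$-homogeneous polynomial in $h$, of norm at most $\|h\|_\infty^q/\sqrt{q!}$. Hence, with values in the complexification of $H$,

$$h\mapsto f_h\ \text{ is entire, and bounded on bounded sets for }\|\cdot\|_\infty.\tag{5.1}$$

**Proof of Theorem 3.1:** **(i)** Let $\varphi$ be smooth and even, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. For $k\ge3$, obtain $b_k$ by multiplying the $j$-th Fourier coefficient of $b$ by $\varphi(2^{2-k}j)-\varphi(2^{3-k}j)$. Then $b=\sum_{k\ge3}b_k$, and the frequencies of $b_k$ satisfy $2^{k-4}<|j|<2^{k-2}$. The standard Littlewood–Paley estimates give

$$\|b_k\|_\infty\le C2^{-ks},\qquad\|b_k'\|_\infty\le C2^{-k(s-1)}.$$

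Put $b^z=\sum_kz^kb_k$. By (5.1), there is an expansion $f_{b^z}=\sum_{m\ge0}z^mF_m$ in $H$ for $|z|<2^s$.

*Form of the coefficients.* For small $z$, (3.1) gives $f_{b^z}=\exp(\sum_kz^k\Xi_k)$, where

$$\Xi_k=\int_0^{W_1}b_k-\frac12\int_0^1\Big(b_k'+\sum_{i+l=k}b_ib_l\Big)(W_t)\,dt.$$

Only frequencies below $2^{k-2}$ occur here, so $\Xi_k$ is a linear combination of 1 and the $\xi_i$ with $i\le2^k$. Moreover, $F_m$ is a combination of products $\Xi_{k_1}\cdots\Xi_{k_q}$ with $k_1+\dots+k_q=m$. Therefore $F_m$ belongs to the span $V_m$ of the monomials of weight at most $2^m$.

*Size of the coefficients.* Let $|z|=2^se^{-\omega}$ with $0<\omega\le1/2$. Write $h=b^z$ and $h_k=z^kb_k$, so that $\|h_k\|_\infty\le Ce^{-\omega k}$. Splitting off the stochastic exponential of $4\int\operatorname{Re}h(W)\,dW$ by the Cauchy–Schwarz inequality, we get

$$\|f_h\|^4\le E\exp\Big(6\int_0^1|h|^2(W_t)\,dt\Big).\tag{5.2}$$

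Next,

$$|h|^2=\sum_{|k-l|\le2}h_k\overline{h_l}+\sum_kw_k,\qquad w_k=2\operatorname{Re}\Big(h_k\sum_{l\le k-3}\overline{h_l}\Big).$$

The first sum is at most $C/\omega$. The function $w_k$ has only frequencies $|j|>2^{k-5}$, and $\|w_k\|_\infty\le Cke^{-\omega k}$. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy $\sum_j|\widehat{w_k}(j)|/|j|\le Ck2^{-k/2}$.

It follows that $\sum_kw_k=\Phi''/2$ for a periodic $C^2$ function $\Phi$ with $\|\Phi\|_\infty+\|\Phi'\|_\infty\le C$, uniformly in $z$. Itô's formula yields

$$\int_0^1|h|^2(W_t)\,dt\le\frac C\omega-\int_0^1\Phi'(W_t)\,dW_t.$$

Since $\Phi'$ is bounded, (5.2) gives $\|f_h\|\le e^{C/\omega}$. Cauchy's estimate then gives $\|F_m\|\le(2^{-s}e^\omega)^me^{C/\omega}$. As $2^{-s}e^\omega\le\sqrt e/2<1$, we may sum the tail of the series at $z=1$. Taking $\omega=1/(2\sqrt m)$, we obtain

$$\operatorname{dist}(f_b,V_m)\le2^{-sm}e^{C\sqrt m},\qquad m\ge1.\tag{5.3}$$

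*Counting.* For any $\omega>0$, the number of monomials of weight at most $2^m$ does not exceed

$$2^{m(1+\omega)}\prod_{i\ge2}(1-i^{-1-\omega})^{-1}\le2^{m(1+\omega)}e^{2/\omega}.$$

Taking $\omega=m^{-1/2}$ shows that $V_m\subset\operatorname{span}(\psi_1,\dots,\psi_N)$ when $N\ge2^{m+1}e^{3\sqrt m}$. For large $N$, the largest such $m$ satisfies $Ne^{-C\sqrt{\ln N}}\le2^m\le N$. With (5.3), this proves the bound in (i). Small values of $N$ are covered by enlarging $C$.

Thus $f_b\in\mathcal B^{s'}_\infty(H)$ for every $0<s'<s$, and

$$\#\{i;\ |\beta_i|\ge\lambda\}\le N+CN^{-2s'}\lambda^{-2}.$$

The choice $N=\lceil\lambda^{-2/(2s'+1)}\rceil$ gives the stated inclusion with $\theta=2s'/(2s'+1)$.

**(ii)** By (3.2), $E\psi_i^2(X_1)\le C$. Hence $|E\hat\beta_i-\beta_i|\le C\sqrt{\ln n/n}\le\lambda_n/4$ for large $n$. Bernstein's inequality [18] gives

$$P\Big(\max_{i\le n}|\hat\beta_i-\beta_i|>\lambda_n/2\Big)\le2n\,e^{-c(\ln n)^{3/2}}.$$

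Since $\|\hat f\|^2\le n^2$, this event contributes $o(1/n)$ to the risk. Outside it, the error on each of the first $n$ coefficients is at most $\min(|\beta_i|,3\lambda_n/2)$. Therefore, for $N\le n$,

$$E\|\hat f-f_b\|^2\le3N\lambda_n^2+\sum_{i>N}\beta_i^2+o(1/n).$$

Take $N=\lceil n^{1/(2s+1)}\rceil$ and apply (i). □

**Proof of Theorem 4.1:** We first construct a random drift whose density fluctuates in many directions (Proposition 5.1). We then show that each direction contributes to the risk, whatever the basis (Proposition 5.2).

Let $\delta>0$ be small. It is fixed at the end of the proof. *The constants $c$ and $C$ do not depend on $\delta$*, although the required size of $n$ does. Set

$$m=\Big\lceil\frac{\log_2n}{2s+1}\Big\rceil,\qquad q=2\lfloor\delta\sqrt m\rfloor,\qquad L=\Big\lfloor\frac m{2q}\Big\rfloor,\qquad d=9q.$$

For large $n$,

$$qL\ge m/3,\qquad L\ge q/(12\delta^2).\tag{5.4}$$

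Let $u$ be a Daubechies wavelet of class $C^{\lfloor s\rfloor+1}$, supported in $[0,\ell_0]$. For $\gamma=(k,j)$, the function $u_\gamma=2^{k/2}u(2^k\cdot-j)$ is supported in $I_\gamma=2^{-k}[j,j+\ell_0]$. Let $\Gamma$ be the set of $\gamma$ with $L\le k\le4L$ and $I_\gamma\subset[0,1/2]$. Extend these functions periodically. For $\epsilon\in\mathbb R^\Gamma$, put

$$a_\gamma=a2^{-k(s+1/2)},\qquad h_\epsilon=\sum_{\gamma\in\Gamma}\epsilon_\gamma a_\gamma u_\gamma,\qquad F_\epsilon=f_{b_0+h_\epsilon}.$$

Let $\mathcal L_1,\dots,\mathcal L_K$ be the Lagrange polynomials for the nodes $1/K,2/K,\dots,1$, and let $\Lambda=\max_{[0,1]}\sum_j|\mathcal L_j|\ge1$. We only consider $\epsilon\in[-\Lambda,\Lambda]^\Gamma$. The usual wavelet estimates give $\|h_\epsilon\|_s\le Ca$ and $\|h_\epsilon\|_\infty\le Ca2^{-sL}$. Fix the constant $a\in(0,1]$ so that $\|h_\epsilon\|_s\le R$. Then (3.2) holds for all $F_\epsilon$.

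Let $p_\epsilon$ be the Taylor polynomial of degree $d$ of the $H$-valued map $\epsilon\mapsto F_\epsilon$ at 0. Apply (5.1) and Cauchy's estimate to $z\mapsto f_{b_0+zh_\epsilon}$ on $|z|=2^{sL}$. For large $n$, this gives

$$\|F_\epsilon-p_\epsilon\|\le C2^{-sL(d+1)}\le2^{-3sm}\le1/n.\tag{5.5}$$

Below, $E_\epsilon$ and $\operatorname{Var}_\epsilon$ refer to the uniform law on $\{-1,1\}^\Gamma$.

**Proposition 5.1.** *For small $\delta$ and large $n$, there are a subspace $U\subset H$ and a number $\mu\in[c^q,1]$ such that $\dim U\ge2^m(c/\delta^2)^q$ and*

$$\operatorname{Var}_\epsilon\langle\psi,p_\epsilon\rangle\ge\frac{\mu^2}{n}\|\Pi_U\psi\|^2\qquad\text{for all }\psi\in H,\tag{5.6}$$

*where $\Pi_U$ is the orthogonal projection onto $U$.*

*Proof. Step 1: many interactions of the same size.* Let $\mathcal A$ be the family of sets $\alpha=\{\gamma_1,\dots,\gamma_q\}\subset\Gamma$ such that

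$$I_{\gamma_i}\subset\Big[\frac{i-1}{2q},\frac i{2q}\Big],\qquad k_1+\dots+k_q=m.$$

Put $D=|\mathcal A|$. For every $\alpha\in\mathcal A$,

$$\prod_ia_{\gamma_i}=\sigma:=a^q2^{-m(s+1/2)}\ge c^qn^{-1/2}.$$

To bound $D$, write $m=m_1+\dots+m_q$ with integers $m_i\in[2L,2L+2]$. Take $k_i=m_i+d_i$ for $i\le q/2$ and $k_i=m_i-d_i$ for $i>q/2$, where $d_i\in\{0,\dots,L\}$ and the two halves of $(d_i)$ have equal sums. By the Cauchy–Schwarz inequality, the number of such choices is at least $(L+1)^q/(qL/2+1)\ge L^q/m$. For large $n$, there are at least $2^{k_i}/(4q)$ possible positions for $\gamma_i$. Using (5.4) and $m\le2^q$, we find

$$D\ge\frac{2^m}{m}\Big(\frac L{4q}\Big)^q\ge2^m(96\delta^2)^{-q}.\tag{5.7}$$

Define the normalized Walsh coefficients

$$g_\alpha=\sigma^{-1}E_\epsilon\Big(F_\epsilon\prod_{\gamma\in\alpha}\epsilon_\gamma\Big)\in H.$$

*Step 2: test functions.* Let $T$, $\ell^y$, $Z$ and $B$ be as in Lemma A.1, and let $(\mathcal F_t)$ be the filtration of $W$. Choose an absolute constant $C_0$ such that the event

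$$A=\Big\{T\le1,\ \min_{t\le T}W_t>-\tfrac12,\ \sup_y\ell^y\le C_0\Big\}$$

has positive probability. On $A$, the path up to time $T$ sees only the copy of $u_\gamma$ in $[0,1/2]$. Put $v_\gamma(y)=-u_\gamma(1-y)$ for $y\in[0,1]$. Since $\int_0^1u_\gamma=0$, Itô's formula and an integration by parts show that, on $A$,

$$\int_0^Tu_\gamma(W_t)\,dW_t=-\frac12\int_0^1u_\gamma'(y)\ell^y\,dy=\frac12\int_0^1v_\gamma\,dZ=\int_0^1v_\gamma\sqrt Z\,dB.\tag{5.8}$$

The variables $\eta_\gamma=\int_0^1v_\gamma\,dB$ are independent and standard normal. Set

$$\chi_\alpha=\mathbb I_A\prod_{\gamma\in\alpha}\eta_\gamma.$$

Each $\chi_\alpha$ is $\mathcal F_{T\wedge1}$-measurable, so it belongs to $H$. Without the indicator these products are orthonormal. Hence

$$\Big\|\sum_\alpha x_\alpha\chi_\alpha\Big\|^2\le\sum_\alpha x_\alpha^2\qquad\text{for all }x\in\mathbb R^{\mathcal A}.\tag{5.9}$$

*Step 3: correlation of $g_\alpha$ with $\chi_\alpha$.* Let $\tilde g_\alpha=\mathbb I_AE(g_\alpha\mid\mathcal F_{T\wedge1})$. We claim that, for small $\delta$,

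$$\|\tilde g_\alpha\|\le C^q,\qquad\langle\tilde g_\alpha,\chi_\alpha\rangle\ge2\mu_0,\qquad\text{where }\mu_0=c^q.\tag{5.10}$$

Fix $\alpha$ and abbreviate the subscript $\gamma_i$ to $i$. Put $\tilde b=b_0+\sum_{\gamma\notin\alpha}\epsilon_\gamma a_\gamma u_\gamma$, and

$$N_i=\int_0^Tu_i(W_t)\,dW_t-\int_0^T(\tilde bu_i)(W_t)\,dt,\qquad Q_i=\int_0^Tu_i^2(W_t)\,dt.$$

We have $u_iu_j=0$ for $i\ne j$. By optional stopping, on $A$,

$$E(F_\epsilon\mid\mathcal F_{T\wedge1})=\exp\Big(-\frac12\int_0^T(\tilde b'+\tilde b^2)(W_t)\,dt\Big)\prod_{i=1}^qe^{\epsilon_ia_iN_i-a_i^2Q_i/2}.$$

The first factor lies in $[c,C]$. Also $Q_i\le C_0$, and the first equality in (5.8) gives $|a_iN_i|\le C$. Multiplying by $\epsilon_i$ and averaging over this sign replaces $e^{\epsilon_ia_iN_i}$ by $\sinh(a_iN_i)$. Consequently,

$$\tilde g_\alpha=\mathbb I_A\,E_\epsilon\Big(w\prod_{i=1}^qN_i\Big),\qquad c^q\le w\le C^q,\tag{5.11}$$

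where $w$ depends on the path and on the remaining signs.

Let $y_i\in[1/2,1]$ be the left endpoint of $1-I_{\gamma_i}$, and write $N_i=\sqrt{Z_{y_i}}\,\eta_i+r_i$. By (5.8), on $A$,

$$|r_i|\le\Big|\int_{y_i}^1v_i(y)\big(\sqrt{Z_y}-\sqrt{Z_{y_i}}\big)\,dB_y\Big|+C2^{-L/2}.$$

The process $\sqrt Z$ has the law of the modulus of a planar Brownian motion. Its increments over $1-I_{\gamma_i}$ thus have $\mathbb L_p$ norm at most $C\sqrt p\,2^{-L/2}$. The Burkholder–Davis–Gundy inequality holds for $p\ge2$ with a constant $C\sqrt p$ [8]. Together with Minkowski's inequality, it gives

$$\|\mathbb I_Ar_i\|_{\mathbb L_{4q}}\le Cq2^{-L/2}\le1.$$

Now expand $\prod_iN_i$. For a nonempty set $J$ of indices, Hölder's inequality bounds the $\mathbb L_4$ norm of $\mathbb I_A\prod_{i\in J}r_i$ by $Cq2^{-L/2}$. The $\mathbb L_4$ norm of $\mathbb I_A\prod_{i\notin J}\sqrt{Z_{y_i}}\,\eta_i$ is at most $C^q$, because $Z\le C_0$ on $A$ and the $\eta_i$ are independent. Summing over $J$, we get, uniformly in the signs,

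$$\Big\|\mathbb I_A\Big(\prod_iN_i-\prod_i\sqrt{Z_{y_i}}\,\eta_i\Big)\Big\|\le C^q2^{-L/2}.$$

With (5.11), this proves the first part of (5.10). It also gives

$$\langle\tilde g_\alpha,\chi_\alpha\rangle\ge c^q\,E\Big(\mathbb I_A\prod_i\sqrt{Z_{y_i}}\,\eta_i^2\Big)-C^q2^{-L/2}.$$

The variable $Z_{y_i}$ is exponential with mean in $[1,2]$, so $E|\ln(\sqrt{Z_{y_i}}\,\eta_i^2)|\le C$. By Jensen's inequality under $P(\cdot\mid A)$, the last expectation is at least $P(A)e^{-Cq/P(A)}\ge c^q$. Finally, (5.4) gives $2^{-L/2}\le2^{-q/(24\delta^2)}$. For small $\delta$, the error term is therefore at most half the main term. This proves (5.10).

*Step 4: singular values.* Consider the $D\times D$ matrix

$$G=(\langle g_\alpha,\chi_{\alpha'}\rangle)_{\alpha,\alpha'}=(\langle\tilde g_\alpha,\chi_{\alpha'}\rangle)_{\alpha,\alpha'}.$$

By (5.9) and (5.10), its trace is at least $2\mu_0D$ and its Frobenius norm is at most $C^q\sqrt D$. Let $D'$ be the number of its singular values that are at least $\mu_0$. The trace is at most the sum of the singular values, so

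$$2\mu_0D\le\mu_0D+C^q\sqrt{DD'}.$$

Hence $D'\ge c^qD$.

Define $\mathcal T_F:H\to\mathbb L_2(\{-1,1\}^\Gamma)$ by $\mathcal T_F\psi=\langle\psi,F_\epsilon-E_\epsilon F_\epsilon\rangle$, and define $\mathcal T_p$ likewise. The matrix $\sigma G$ is the composition of three maps: the contraction $x\mapsto\sum x_\alpha\chi_\alpha$, the operator $\mathcal T_F$, and the contraction that extracts the Walsh coefficients indexed by $\mathcal A$. So $\mathcal T_F$ has $D'$ singular values that are at least $\sigma\mu_0\ge c^qn^{-1/2}$.

By (5.5), $\|\mathcal T_F-\mathcal T_p\|\le1/n$. This is negligible in comparison, since $q=O(\sqrt{\ln n})$. Take for $U$ the span of the first $D'$ right singular vectors of $\mathcal T_p$, and use (5.7). □

We now define the prior. Let $\epsilon^{(1)},\dots,\epsilon^{(K)}$ be independent uniform sign vectors, and let $\zeta$ be uniform on $[0,1]$ and independent of them. Put

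$$\epsilon(\zeta)=\sum_{j=1}^K\mathcal L_j(\zeta)\epsilon^{(j)}\in[-\Lambda,\Lambda]^\Gamma.$$

We write $\mathbf E$ for the expectation when the parameter is $\epsilon(\zeta)$ and, given the parameter, the observations have density $F_{\epsilon(\zeta)}$.

**Proposition 5.2.** *For large $n$, all $\psi\in H$ and all Borel functions $t_1,\dots,t_K$,*

$$\mathbf E\min_{j\le K}\big(\bar t_j-\langle\psi,p_{\epsilon(\zeta)}\rangle\big)^2\ge\frac{c^q}{n}\|\Pi_U\psi\|^2.$$

*Proof.* We may assume that $v=\|\Pi_U\psi\|>0$. Let $1=M_0<M_1<\dots<M_{K+1}$ be constants, chosen below. Set

$$\tau=\frac{(8K)^{-Kd}\,\mu v}{8(M_{K+1}+2)\sqrt n},\qquad
\Delta_j=n\inf_{y\in\mathbb R}\int\min\Big(1,\frac{(t_j-y)^2}{n^2\tau^2}\Big)d\nu.$$

One of the $K+1$ intervals $[M_l,M_{l+1})$ contains none of the $\Delta_j$. For this $l$, call $j$ *dispersed* if $\Delta_j\ge M_{l+1}$, and *concentrated* if $\Delta_j<M_l$.

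*The sample.* Fix $\epsilon\in[-\Lambda,\Lambda]^\Gamma$, and let the observations have density $F_\epsilon$. If $j$ is dispersed, Lemma A.2 and the bound $F_\epsilon\ge c$ give

$$P\big(|\bar t_j-\langle\psi,p_\epsilon\rangle|\le\tau\big)\le CM_{l+1}^{-1/2}.$$

If $j$ is concentrated, choose $y_j$ for which the integral defining $\Delta_j$ is less than $M_l/n$. Put $t_j^*=(t_j-y_j)\mathbb I_{\{|t_j-y_j|\le n\tau\}}$. Then

$$\|t_j^*\|^2\le M_ln\tau^2\le v^2/4,\qquad\nu(|t_j-y_j|>n\tau)\le M_l/n.\tag{5.12}$$

Since $F_\epsilon\le C$, we have $\bar t_j=y_j+\overline{t_j^*}$ for all concentrated $j$ with probability at least $(1-CM_l/n)^n\ge e^{-2CM_l}$. Chebyshev's inequality gives

$$P\big(|\overline{t_j^*}-\langle t_j^*,F_\epsilon\rangle|>M_{l+1}\tau\big)\le CM_l/M_{l+1}^2.$$

By (5.5) and (5.12), we also have $|\langle t_j^*,F_\epsilon-p_\epsilon\rangle|\le\tau$ for large $n$.

The constants $C$ in these bounds depend only on $K$ and (3.2). We can therefore choose the $M_l$ recursively so that, for every $l\le K$,

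$$KC\big(M_{l+1}^{-1/2}+M_l/M_{l+1}^2\big)\le\tfrac12e^{-2CM_l}.$$

For concentrated $j$, define the polynomial $P_j(\epsilon)=\langle\psi-t_j^*,p_\epsilon\rangle-y_j$, of degree at most $d$. We have shown that, with probability at least $c$, the following bounds hold simultaneously:

$$|\bar t_j-\langle\psi,p_\epsilon\rangle|\ge
\begin{cases}\tau&\text{for dispersed }j,\\ |P_j(\epsilon)|-(M_{K+1}+1)\tau&\text{for concentrated }j.\end{cases}\tag{5.13}$$

*The prior.* By (5.12), $\|\Pi_U(\psi-t_j^*)\|\ge v/2$. So (5.6) gives $E_\epsilon P_j^2\ge\mu^2v^2/(4n)$. By Lemma A.3 and independence, with probability at least $(9^{-d}/2)^K$,

$$|P_j(\epsilon^{(j)})|\ge\frac{\mu v}{4\sqrt n}\qquad\text{for all concentrated }j.$$

Condition on sign vectors with this property. The polynomial $\zeta\mapsto P_j(\epsilon(\zeta))$ has degree at most $Kd$, and equals $P_j(\epsilon^{(j)})$ at $\zeta=j/K$. By Lemma A.4, outside a set of $\zeta$ of measure at most $1/(2K)$,

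$$|P_j(\epsilon(\zeta))|\ge\frac12(8K)^{-Kd}\frac{\mu v}{4\sqrt n}=(M_{K+1}+2)\tau.$$

This inequality thus holds for all concentrated $j$ with prior probability at least $\frac12(9^{-d}/2)^K$. By (5.13), the expectation in the proposition is at least $c\,9^{-Kd}\tau^2$. Since $d=9q$ and $\mu\ge c^q$, this is at least $c^qv^2/n$. □

*End of the proof of Theorem 4.1.* **(i)** Apply Proposition 5.2 to each $\psi_i$ and to the functions $t_{i,j}$. Since $\sum_i\|\Pi_U\psi_i\|^2=\dim U$,

$$\mathbf E\|\tilde f-p_{\epsilon(\zeta)}\|^2\ge\frac{c^q\dim U}{n}\ge\Big(\frac c{\delta^2}\Big)^q\frac{2^m}n.$$

Fix $\delta$ so small that $c/\delta^2\ge e$. As $2^m/n\ge\rho_n$, (5.5) gives

$$\mathbf E\|\tilde f-F_{\epsilon(\zeta)}\|^2\ge\tfrac12e^q\rho_n-n^{-2}.$$

The prior is supported in the required ball, and $q$ is of order $\sqrt{\ln n}$. This proves (i).

**(ii)** Since $\mu\|\Pi_U\psi_i\|\le1$, (5.6) and Lemma A.3 give

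$$E_\epsilon\min\big(\langle\psi_i,p_\epsilon\rangle^2,1/n\big)\ge c^q\|\Pi_U\psi_i\|^2/n.$$

Sum over $i$. Then replace $p_\epsilon$ by $F_\epsilon$, using (5.5) and the inequality $\min(x^2,1/n)\ge\frac12\min(y^2,1/n)-(x-y)^2$. The conclusion follows as in (i). □

**Proof of Corollary 4.1:** Let $\mathcal R_n(b)$ denote either the risk of the $n$-th rule or the sum in Theorem 4.1(ii). By Fatou's lemma, $\mathcal R_n$ is lower semicontinuous on $\mathcal C^s$. The sets

$$\{b;\ \mathcal R_n(b)\le\rho_n(\ln n)^M\text{ for all }n\ge M\},\qquad M=3,4,\dots,$$

are therefore closed. By Theorem 4.1 they have empty interior, so their union is meagre. It remains to note that $f_b\in\mathcal W^{2/(2s+1)}(H)$ implies

$$\sum_i\min(\beta_i^2,1/n)=\int_0^{1/\sqrt n}2\lambda\,\#\{i;\ |\beta_i|>\lambda\}\,d\lambda=O(\rho_n).\qquad\square$$

**Proof of Theorem 4.2:** Put $\phi(y)=\exp\int_0^yb$ and $V=(b'+b^2)/2=\phi''/(2\phi)$. The function $V$ is periodic and of class $C^2$. Extend the diffusion to all times, and let $\kappa(t)=EV''(X(t))$.

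The diffusion modulo 1 is reversible, with invariant density proportional to $\phi^2$. Its eigenfunction expansion shows that $\kappa$ is real analytic on $(0,\infty)$. It also shows that $\kappa(t)$ tends, as $t\to\infty$, to a positive multiple of

$$\int_0^1V''\phi^2=\int_0^1V(\phi^2)''=\int_0^1(\phi'')^2+\frac13\int_0^1\frac{(\phi')^4}{\phi^2}>0.$$

So $\kappa$ does not vanish identically on $(0,1)$. There are then $\kappa_0>0$ and a closed interval $J\subset(0,1)$ of positive length such that $|\kappa|\ge\kappa_0$ on $J$ and $|J|\,\|V'\|_\infty^2\le\kappa_0/2$.

For $g\in H$, define a quadratic form on the Cameron–Martin space by

$$\mathcal Q_g(h)=E\Big(g\cdot\Big[\Big(\int_0^1h'\,dW\Big)^2-\int_0^1(h')^2\Big]\Big).$$

It depends only on the second Wiener chaos of $g$, and its Hilbert–Schmidt norm is at most $\sqrt2\|g\|$. For a Fourier–Hermite function, its rank is at most 2.

If $h$ is supported in $J$, the Cameron–Martin formula and (3.1) give

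$$\mathcal Q_{f_b}(h)=\frac{d^2}{dz^2}Ef_b(W+zh)\Big|_{z=0}
=E\Big(\int_JV'(X(t))h(t)\,dt\Big)^2-\int_J\kappa h^2.$$

Hence $|\mathcal Q_{f_b}(h)|\ge(\kappa_0/2)\int h^2$. Divide $J$ into $3N$ equal intervals, and put a tent function on each. On the span of these functions, $\int h^2\ge cN^{-2}\int(h')^2$. Thus $\mathcal Q_{f_b}$ has $3N$ singular values that are at least $cN^{-2}$.

If $g$ has $N$ terms, then $\mathcal Q_g$ has rank at most $2N$. The Eckart–Young theorem yields

$$2\|f_b-g\|^2\ge\|\mathcal Q_{f_b}-\mathcal Q_g\|_{HS}^2\ge cN^{-3}.$$

Finally, membership in $\mathcal W^r(H)$ with $r<1/2$ would give a squared $N$-term error $O(N^{1-2/r})=o(N^{-3})$, which is impossible. □

## APPENDIX

The following classical results are used in Section 5.

**Lemma A.1** (Ray–Knight; [20, Chapter XI, Theorem 2.2]). *Let $T$ be the first time at which $W$ hits 1, and let $\ell^y$ be the occupation density of $(W_t)_{t\le T}$ at $y$. Then $Z_y=\ell^{1-y}$, $0\le y\le1$, has the law of the squared modulus of a planar Brownian motion started at 0. In particular, $dZ_y=2\,dy+2\sqrt{Z_y}\,dB_y$ for a Brownian motion $B$ in the filtration of $Z$.*

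**Lemma A.2** ([13]; see also [18]). *There is an absolute constant $C$ such that, for i.i.d. real variables $Y_1,\dots,Y_n$ with $n\ge2$, and for all $\lambda>0$,*

$$\sup_xP\Big(\Big|\sum_{l=1}^nY_l-x\Big|\le\lambda\Big)\le C\Big(nE\min\big(1,(Y_1-Y_2)^2/\lambda^2\big)\Big)^{-1/2}.$$

*The expectation on the right is at least $\inf_yE\min(1,(Y_1-y)^2/\lambda^2)$.*

**Lemma A.3** ([1]). *A real polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $EQ^4\le9^d(EQ^2)^2$. Hence, by the Paley–Zygmund inequality, $P(Q^2\ge EQ^2/4)\ge9^{-d}/2$.*

**Lemma A.4** (Remez; [2, Section 5.1]). *If $Q$ is a real polynomial of degree at most $d$ in one variable, and $J\subset[0,1]$ is a set of measure $|J|>0$, then $\sup_{[0,1]}|Q|\le(4/|J|)^d\sup_J|Q|$.*

## REFERENCES

[1] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier*, **20**, 335–402.

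[2] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*, Springer, New York.

[3] Chesneau, C.; Kachour, M. and Maillot, B. (2013). Nonparametric estimation for functional data by wavelet thresholding, *REVSTAT*, **11**(2), 211–230.

[4] Cohen, A. and DeVore, R. (2016). Kolmogorov widths under holomorphic mappings, *IMA J. Numer. Anal.*, **36**, 1–12.

[5] Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations, *Ann. Statist.*, **48**, 3336–3365.

[6] Dabo-Niang, S. (2002). Estimation de la densité dans un espace de dimension infinie: application aux diffusions, *C. R. Math. Acad. Sci. Paris*, **334**, 213–216.

[7] Dabo-Niang, S. (2004). Density estimation by orthogonal series in an infinite dimensional space: application to processes of diffusion type I, *J. Nonparametr. Stat.*, **16**, 171–186.

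[8] Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales, *Duke Math. J.*, **43**, 697–704.

[9] Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data, *Statist. Sinica*, **31**, 1915–1934.

[10] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Appl. Comput. Harmon. Anal.*, **3**, 215–228.

[11] Donoho, D. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation, *Appl. Comput. Harmon. Anal.*, **1**, 100–115.

[12] Donoho, D.; Johnstone, I.; Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Ann. Statist.*, **24**, 508–539.

[13] Esseen, C.G. (1968). On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, **9**, 290–308.

[14] Goh, S.S. (2007). Wavelet bases for Hilbert spaces of functions, *Complex Var. Elliptic Equ.*, **52**, 245–260.

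[15] Hall, P.; Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods, *Ann. Statist.*, **26**, 922–942.

[16] Li, Y. and Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings, arXiv:2608.05581.

[17] Oppenheim, A. (1927). On an arithmetic function (II), *J. London Math. Soc.*, **2**, 123–130.

[18] Petrov, V.V. (1995). *Limit Theorems of Probability Theory*, Clarendon Press, Oxford.

[19] Prakasa Rao, B.L.S. (2010). Nonparametric density estimation for functional data via wavelets, *Comm. Statist. Theory Methods*, **39**, 1608–1618.

[20] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, Berlin.

[21] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, 1564–1599.
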